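# Proving the Hyper Markov Property of Hyper Dirichlet Processes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A prior is *hyper Markov* on a graph when its realizations obey the conditional independences of the graph and its random marginals obey them too (Dawid and Lauritzen, 1993). Heinz (2008) showed that a Dirichlet process is hyper Markov if its base measure is Markov and satisfies a refinement condition. We give a short proof. It keeps one atom for each value of the separator and computes one conditional Laplace functional, treating atomic, continuous and mixed base measures alike. We also recover the results for decomposable graphs and for the posterior. An appendix determines exactly which Dirichlet processes are hyper Markov.

## Contents

1. Introduction
2. Notation and Setting
3. The Dirichlet Process
4. The Hyper Dirichlet Process
5. Applications

Appendix A: Working without the Refinement Condition

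## 1. Introduction

A graphical model consists of distributions whose conditional independences can be read from a graph. Dawid and Lauritzen (1993) asked the same of a prior on such a model: the random marginals on the two sides of a separator should be independent given the random marginal on the separator. They called these priors hyper Markov and showed how to assemble them from laws on the cliques.

Two constructions carry the idea over to the Dirichlet process of Ferguson (1973). Asci, Nappo and Piccioni (2006) form the hyper Markov combination of two Dirichlet processes and study its discrete approximations. Heinz (2008) asks when a single Dirichlet process is already hyper Markov. His main result, Theorem 16, gives two conditions that together suffice for a graph with two cliques. The base measure should be Markov, and two draws from it that agree on the separator should agree on a specified clique. The second requirement is the *refinement condition*.

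Heinz's proof starts from the stick-breaking representation. It divides the support of each random marginal according to whether the base measure charges the point. It then shows by contradiction that certain conditional distributions are degenerate, divides the atoms and weights a second time, and passes through a chain of independence statements among the pieces. We know of no other proof. Our comparisons and numbering refer to the 2008 preprint. We have not compared the full texts of the journal version and the dissertation (Heinz, 2009, 2010).

The present proof needs neither division, nor the degeneracy argument, nor the chain. We condition on all the weights and on one side of all the atoms. The Laplace functional of the other marginal is then a product with one factor for each atom of the separator marginal, and the independence can be read from that product.

Several ingredients are borrowed. The use of stick-breaking is Heinz's. So are the observations that refinement matches the atoms of the clique marginal with those of the separator marginal, that this makes the realizations Markov, and that the distribution of the weights is irrelevant. The product calculation is the classical one for independently marked points (Kingman, 1993, Section 5.2). Bai and Routh (2026) study a related conditional independence question for Poisson processes.

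Section 2 fixes notation, and Section 3 recalls the stick-breaking representation. Section 4 gives the proof and extends it to decomposable graphs and posteriors. Section 5 lists some priors that it covers.

## 2. Notation and Setting

Let $\mathcal G$ be a finite undirected graph with vertex set $\mathbf V$. A set of vertices is *connected* if any two of its members are joined by a path inside it. The empty set counts as connected. A set $\mathbf C$ *separates* $\mathbf A$ and $\mathbf B$ if it meets every path from $\mathbf A$ to $\mathbf B$. Paths with one vertex are included, so that $\mathbf A\cap\mathbf B\subseteq\mathbf C$.

The *cliques* are the maximal complete sets. Given an ordering $\mathbf K_1,\dots,\mathbf K_k$ of them, the *histories* are $\mathbf V_j=\mathbf K_1\cup\dots\cup\mathbf K_j$ and the *separators* are $\mathbf S_j=\mathbf K_j\cap\mathbf V_{j-1}$. The ordering is *perfect* if each separator lies in an earlier clique. A graph with such an ordering is *decomposable*.

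Each vertex $v$ carries a measurable space $\mathcal X_v$. The refinement condition presupposes that the equality of two draws is an event, so we take the diagonal of $\mathcal X_v\times\mathcal X_v$ to be measurable. No other regularity is assumed. Put $\mathcal X_{\mathbf A}=\prod_{v\in\mathbf A}\mathcal X_v$ and $\mathcal X=\mathcal X_{\mathbf V}$.

A subscript $\mathbf A$ denotes the projection of a point, or the marginal of a measure, on $\mathcal X_{\mathbf A}$. We write $\mu(f)=\int f\,d\mu$, and $\mu\{x\}$ for the mass at $x$. Spaces of measures carry the $\sigma$-field generated by the maps $\mu\mapsto\mu(U)$.

**Definition 1** MARKOV MEASURE. *A distribution on $\mathcal X$ is Markov on $\mathcal G$ if a draw $X$ from it satisfies $X_{\mathbf A}\perp\!\!\!\perp X_{\mathbf B}\mid X_{\mathbf C}$ whenever $\mathbf C$ separates $\mathbf A$ and $\mathbf B$.*

**Definition 2** HYPER MARKOV LAW. *The law of a random distribution $\theta$ is hyper Markov on $\mathcal G$ if $\theta$ is almost surely Markov, and $\theta_{\mathbf A}\perp\!\!\!\perp\theta_{\mathbf B}\mid\theta_{\mathbf C}$ for all such triples.*

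## 3. The Dirichlet Process

**Definition 3** DIRICHLET PROCESS. *Let $H$ be a distribution on $\mathcal X$ and let $\nu>0$. We write $\theta\sim DP(\nu H)$ if, for each finite measurable partition $U_1,\dots,U_r$ of $\mathcal X$, the vector $(\theta(U_i))_{i\le r}$ is Dirichlet with parameters $(\nu H(U_i))_{i\le r}$.*

### 3.1. Stick-Breaking Measures

By a *stick-breaking measure with base $H$* we mean any random measure

$$\theta=\sum_{i\ge1}w_i\,\delta_{Z_i},\tag{1}$$

where the atoms $Z_i$ are iid from $H$, and the weights are nonnegative, sum to one, and are jointly independent of the atoms. The following representation is the only fact about Dirichlet processes that the main proof uses.

**Theorem 4** STICK-BREAKING REPRESENTATION (Sethuraman, 1994). *If $w_i=p_i\prod_{j<i}(1-p_j)$, with the $p_i$ iid $\mathrm{Beta}(1,\nu)$, then the measure in Equation 1 has law $DP(\nu H)$.*

## 4. The Hyper Dirichlet Process

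### 4.1. Two Cliques

**Definition 5** REFINEMENT. *Let $Z$ and $Z'$ be independent draws from $H$. We write $\mathbf C\to\mathbf B$ if, almost surely,*

$$Z_{\mathbf C}=Z'_{\mathbf C}\ \Longrightarrow\ Z_{\mathbf B}=Z'_{\mathbf B}.$$

The next statement is Heinz's Theorem 16, in the form in which he proves it, with arbitrary weights. He takes $\mathbf A$ and $\mathbf B$ to be the two cliques.

**Theorem 6** MAIN THEOREM. *Let $\mathbf A,\mathbf B\subseteq\mathbf V$ and $\mathbf C=\mathbf A\cap\mathbf B$. Suppose that $Z\sim H$ satisfies $Z_{\mathbf A}\perp\!\!\!\perp Z_{\mathbf B}\mid Z_{\mathbf C}$, and that $\mathbf C\to\mathbf B$. Let $\theta$ be a stick-breaking measure with base $H$, for instance $\theta\sim DP(\nu H)$. Then:*

*(i) almost surely, $X_{\mathbf A}\perp\!\!\!\perp X_{\mathbf B}\mid X_{\mathbf C}$ under $\theta$;*

*(ii) $\theta_{\mathbf A}\perp\!\!\!\perp\theta_{\mathbf B}\mid\theta_{\mathbf C}$.*

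PROOF: Outside a null set, any two atoms that agree on $\mathbf C$ agree on $\mathbf B$. Let $I$ be the set of indices $i$ at which the value $Z_{i\mathbf C}$ appears for the first time, and put $m_i=\theta_{\mathbf C}\{Z_{i\mathbf C}\}$. Collecting the atoms that agree on $\mathbf C$ gives

$$\theta_{\mathbf B}=\sum_{i\in I}m_i\,\delta_{Z_{i\mathbf B}}.\tag{2}$$

The points in this sum have distinct $\mathbf C$-coordinates. Under $\theta$, therefore, $X_{\mathbf B}$ is a function of $X_{\mathbf C}$, which proves (i).

Let $\mathcal W$ be the $\sigma$-field generated by all the $w_i$ and all the $Z_{i\mathbf A}$. It determines $\theta_{\mathbf A}$, $I$ and the $m_i$. Fix a bounded measurable $f\ge0$ on $\mathcal X_{\mathbf B}$, and set

$$\phi(c,t)=E\big[e^{-tf(Z_{\mathbf B})}\mid Z_{\mathbf C}=c\big].$$

The atoms are independent of each other and of the weights. Given $\mathcal W$, the variables $f(Z_{i\mathbf B})$ are therefore independent, and the $i$th has its conditional distribution given $Z_{i\mathbf A}$. By hypothesis, this is its conditional distribution given $Z_{i\mathbf C}$. Equation 2 now yields

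$$E\big[e^{-\theta_{\mathbf B}(f)}\mid\mathcal W\big]=\prod_{i\in I}\phi(Z_{i\mathbf C},m_i)=\prod_{c\,:\,\theta_{\mathbf C}\{c\}>0}\phi\big(c,\theta_{\mathbf C}\{c\}\big).\tag{3}$$

The right side is a function of $\theta_{\mathbf C}$. Laplace functionals determine laws, so the conditional law of $\theta_{\mathbf B}$ given $\mathcal W$ depends only on $\theta_{\mathbf C}$. Since $\mathcal W$ determines $\theta_{\mathbf A}$, this proves (ii). □

For completeness, we spell out the two routine points of measure theory in the last paragraph.

First, $\phi$ is computed from a regular conditional distribution of the real variable $f(Z_{\mathbf B})$, so it is positive and jointly measurable. The logarithm of the product in Equation 3 is the value at $\mu=\theta_{\mathbf C}$ of

$$\int_{\{c\,:\,\mu\{c\}>0\}}\frac{\log\phi(c,\mu\{c\})}{\mu\{c\}}\,\mu(dc).$$

This is measurable in $\mu$, because $\mu\{c\}=\int 1_{\{c'=c\}}\,\mu(dc')$ is jointly measurable in $(\mu,c)$.

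Second, the functions $\Phi(\mu)=e^{-\mu(f)}$ are closed under products and generate the $\sigma$-field on measures. For them, Equation 3 gives $E[\Phi(\theta_{\mathbf B})\mid\mathcal W]=E[\Phi(\theta_{\mathbf B})\mid\theta_{\mathbf C}]$. The monotone class theorem extends this identity to every bounded measurable $\Phi$.

### 4.2. Decomposable Graphs

Definition 2 concerns every separating triple, and a graph may have many cliques. Heinz passes to many cliques through the combination theorem of Dawid and Lauritzen. We handle both points at once, by showing that Theorem 6 applies directly to each triple.

**Definition 7** HYPER DIRICHLET PROCESS. *Let the cliques of $\mathcal G$ be perfectly ordered. Call $H$ admissible if it is Markov on $\mathcal G$ and, for each $j\ge2$, either $\mathbf S_j\to\mathbf K_j$ or $\mathbf S_j\to\mathbf V_{j-1}$. In that case $DP(\nu H)$ is a hyper Dirichlet process.*

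Every base measure allowed by Heinz's Theorem 16 or Definition 17 is admissible.

**Theorem 8** *The law of a stick-breaking measure with an admissible base is hyper Markov on $\mathcal G$. In particular, this holds for every hyper Dirichlet process.*

PROOF: Let $\mathbf C$ separate $\mathbf A$ and $\mathbf B$, and let $\mathbf N$ be the set of vertices $v$ for which $\mathbf C\to\{v\}$ fails. Thus $\mathbf C\to\mathbf\Gamma$ exactly when $\mathbf\Gamma$ misses $\mathbf N$.

We show by induction that $\mathbf N\cap\mathbf V_j$ is connected. Each $\mathbf N\cap\mathbf K_j$ is complete, which settles $j=1$. For $j\ge2$, the set $\mathbf N\cap\mathbf V_j$ is the union of the connected sets $\mathbf N\cap\mathbf V_{j-1}$ and $\mathbf N\cap\mathbf K_j$. If $\mathbf N$ meets $\mathbf S_j$, these share a vertex. Otherwise $\mathbf C\to\mathbf S_j$, and one of them is empty because $\to$ is transitive. In both cases the union is connected.

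Hence $\mathbf N$ is connected. As it misses $\mathbf C$, it cannot meet both $\mathbf A$ and $\mathbf B$. By symmetry we may suppose that $\mathbf C\to\mathbf B$. Apply Theorem 6 to $\mathbf A\cup\mathbf C$ and $\mathbf B\cup\mathbf C$, whose intersection is $\mathbf C$, and take marginals. □

### 4.3. The Posterior

Let $X_1,\dots,X_n$ be an iid sample from $\theta\sim DP(\nu H)$. Ferguson (1973) showed that the posterior is $DP((\nu+n)H')$, where

$$H'=\frac{\nu H+\sum_{l=1}^n\delta_{X_l}}{\nu+n}.\tag{4}$$

The following result corresponds to Heinz's Theorem 18.

**Theorem 9** POSTERIOR HYPER DIRICHLET PROCESS. *If $H$ is admissible, then so is $H'$, for almost every sample.*

PROOF: Generate the sample by choosing atoms in Equation 1 according to their weights, and let $Y,Y'$ be fresh independent draws from $H$. Suppose $\mathbf C\to\mathbf B$ under $H$. The implication in Definition 5 holds almost surely for all pairs from the iid sequence $Y,Y',Z_1,Z_2,\dots$, and hence for all pairs from $Y,Y',X_1,\dots,X_n$. By Fubini's theorem, $\mathbf C\to\mathbf B$ under $H'$ for almost every sample. So $H'$ inherits each of the finitely many refinements that hold under $H$.

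To see that $H'$ is Markov, let $\mathbf C$ separate $\mathbf A$ and $\mathbf B$. By the preceding proof we may suppose that $\mathbf C\to\mathbf B$. Let $F$ be the set of $x$ with $x_{\mathbf C}\in\{X_{1\mathbf C},\dots,X_{n\mathbf C}\}$. Each $X_l$ has positive mass under $H'$, so refinement makes $x_{\mathbf B}$ a function of $x_{\mathbf C}$ on $F$, up to an $H'$-null set. Outside $F$, the measure $H'$ is proportional to $H$. Membership in $F$ depends only on $x_{\mathbf C}$, so the conditional independence holds on each piece, and therefore under $H'$. □

## 5. Applications

Suppose that $H$ is Markov on a decomposable graph and that no separator marginal has a point mass. Two independent draws then agree on a separator with probability zero, so $H$ is admissible. One example is a nonsingular Gaussian that is Markov on a connected decomposable graph. After data are observed, the base measure has both a continuous and an atomic part, and Theorem 9 shows that it remains admissible.

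Theorem 8 places no condition on the distribution of the weights. With an admissible base, it therefore covers Pitman–Yor processes and the finite truncations of Equation 1 used in computation. Taking $w_1=\dots=w_n=1/n$ shows that the empirical distribution of an iid sample from $H$ also has a hyper Markov law.

## Appendix A: Working without the Refinement Condition

Heinz (2008) raises the possibility that, for two cliques, one of $\mathbf C\to\mathbf A$ and $\mathbf C\to\mathbf B$ is necessary. The exact condition is slightly weaker. Nothing above depends on this appendix.

We use one more standard property of $\theta\sim DP(\nu H)$ (Ghosal and van der Vaart, 2017, Section 4.1). If $0<H(F)<1$, then $\theta(F)$, $\theta(\cdot\mid F)$ and $\theta(\cdot\mid F^c)$ are independent, and the last two are Dirichlet processes with bases $H(\cdot\mid F)$ and $H(\cdot\mid F^c)$.

**Theorem 10** *On any finite graph, $DP(\nu H)$ is hyper Markov if and only if $H$ is Markov and, for independent $Z,Z'\sim H$, the set $\mathbf D=\{v:Z_v\ne Z'_v\}$ is almost surely connected.*

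PROOF: Adjoining $\mathbf C$ to both sides shows that Definitions 1 and 2 need only be checked for separating triples with $\mathbf C=\mathbf A\cap\mathbf B$. The set $\mathbf D$ is connected exactly when every such triple satisfies

$$Z_{\mathbf C}=Z'_{\mathbf C}\ \Longrightarrow\ Z_{\mathbf A}=Z'_{\mathbf A}\ \text{ or }\ Z_{\mathbf B}=Z'_{\mathbf B}.\tag{5}$$

Indeed, a connected set that misses $\mathbf C$ cannot meet both sides. Conversely, if $\mathbf D$ has a component $\mathbf D_1\neq\mathbf D$, then Equation 5 fails for $\mathbf C=\mathbf V\setminus\mathbf D$, $\mathbf A=\mathbf C\cup\mathbf D_1$ and $\mathbf B=\mathbf V\setminus\mathbf D_1$.

Fix a triple, and marginalize so that $\mathbf V=\mathbf A\cup\mathbf B$. We show that conclusions (i) and (ii) of Theorem 6 hold if and only if $Z_{\mathbf A}\perp\!\!\!\perp Z_{\mathbf B}\mid Z_{\mathbf C}$ and Equation 5 holds almost surely.

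*Sufficiency.* Almost surely, $Z$ and $Z'$ can agree on $\mathbf C$ only at one of the countably many points $c$ with $H_{\mathbf C}\{c\}>0$. Given $Z_{\mathbf C}=Z'_{\mathbf C}=c$, the events $Z_{\mathbf A}\ne Z'_{\mathbf A}$ and $Z_{\mathbf B}\ne Z'_{\mathbf B}$ are independent and have a null intersection. So one of them is null. Let $F$ consist of those $x$ for which $x_{\mathbf C}$ is such a point and the first event is null.

Then $\mathbf C\to\mathbf A$ under $H(\cdot\mid F)$, and $\mathbf C\to\mathbf B$ under $H(\cdot\mid F^c)$, whenever these measures are defined. Both keep the conditional independence of $H$. If $H(F)$ is $0$ or $1$, Theorem 6 applies directly.

Otherwise it applies to $\theta'=\theta(\cdot\mid F)$ and to $\theta''=\theta(\cdot\mid F^c)$. Conclusion (i) passes to $\theta$ because $F$ depends only on $x_{\mathbf C}$. For $\mathbf\Gamma=\mathbf A,\mathbf B,\mathbf C$, the marginal $\theta_{\mathbf\Gamma}$ generates the same $\sigma$-field as $(\theta(F),\theta'_{\mathbf\Gamma},\theta''_{\mathbf\Gamma})$. Conclusion (ii) therefore passes to $\theta$ by the independence of $\theta(F)$, $\theta'$ and $\theta''$.

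*Necessity.* Suppose that Equation 5 fails with positive probability. By Theorem 4, there is then a positive probability that $Z_1,Z_2$ violate it and $w_1,w_2>4/9$. The point $x$ with $x_{\mathbf A}=Z_{1\mathbf A}$ and $x_{\mathbf B}=Z_{2\mathbf B}$ is neither $Z_1$ nor $Z_2$, so $\theta\{x\}<1/9$. But (i) gives

$$\theta\{x\}=\frac{\theta_{\mathbf A}\{x_{\mathbf A}\}\,\theta_{\mathbf B}\{x_{\mathbf B}\}}{\theta_{\mathbf C}\{x_{\mathbf C}\}}\ge w_1w_2>\frac19,$$

a contradiction.

Finally, draw $X$ from $\theta$, so that marginally $X\sim H$. By (i), given $(\theta,X_{\mathbf C})$, the variables $X_{\mathbf A}$ and $X_{\mathbf B}$ are independent, with distributions $\theta_{\mathbf A}(\cdot\mid X_{\mathbf C})$ and $\theta_{\mathbf B}(\cdot\mid X_{\mathbf C})$. Since $X_{\mathbf C}\perp\!\!\!\perp\theta\mid\theta_{\mathbf C}$, conclusion (ii) remains true when we also condition on $X_{\mathbf C}$. Averaging over $\theta$ gives

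$$X_{\mathbf A}\perp\!\!\!\perp X_{\mathbf B}\mid(\theta_{\mathbf C},X_{\mathbf C}).$$

By Equation 4, the law of $\theta_{\mathbf C}$ given $X$ is $DP(\nu H_{\mathbf C}+\delta_{X_{\mathbf C}})$. Hence $X\perp\!\!\!\perp\theta_{\mathbf C}\mid X_{\mathbf C}$, and $\theta_{\mathbf C}$ may be dropped from the conditioning. □

**Example 1** On the path $1-2-3$, let $H$ be uniform on the binary strings $000$, $100$, $010$ and $011$. Given the middle coordinate, one of the outer coordinates is constant, so $H$ is Markov. Any two of the strings differ on a connected set, so $DP(\nu H)$ is hyper Markov. Yet both $\{2\}\to\{1,2\}$ and $\{2\}\to\{2,3\}$ fail.
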